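# Rank Three Suffices: Relaxation to Equilibrium in Neural Metriplectic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural metriplectic systems conserve energy and produce entropy for every choice of weights, but this does not say whether they reach thermodynamic equilibrium. The answer is shown to depend on the rank $r$ of the dissipation, with sharp thresholds that are independent of the state dimension. For $r\geq 3$ and almost every choice of weights, each trajectory that stays in a compact part of the model's domain converges to a thermodynamic equilibrium. For $r=2$ almost every such trajectory does, although the mean time spent away from equilibrium is infinite for an open set of weights. For $r=1$ there is an open set of weights for which an open set of trajectories stops short of equilibrium. These results hold at finite width and yield an error estimate that is uniform in time.

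## 1 Introduction

A metriplectic, or GENERIC, system (Morrison, 1986; Grmela and Öttinger, 1997) evolves a state $x\in\mathbb R^n$ by

$$\dot x=f(x)=L\nabla E+M\nabla S,\qquad L\nabla S=M\nabla E=0, \tag{1}$$

where $L(x)$ is skew-symmetric and $M(x)$ is symmetric positive semidefinite. The energy $E$ is then constant and the entropy $S$ is nondecreasing. The neural metriplectic systems (NMS) of Gruber et al. (2025) build in these laws by setting

$$L=P_S^\perp AP_S^\perp,\qquad M=P_E^\perp BKK^\top B^\top P_E^\perp . \tag{2}$$

Here $P_E^\perp$ and $P_S^\perp$ project orthogonally onto $(\nabla E)^\perp$ and $(\nabla S)^\perp$. Neural networks provide $E$, $S$, a skew-symmetric $n\times n$ matrix $A$, an $n\times r$ matrix $B$, and a lower-triangular $r\times r$ matrix $K$. The Jacobi identity is not imposed on $L$. The number $r$, called the rank, is chosen by the user, and small values make the model cheaper.

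An isolated physical system is also expected to settle at a maximum of entropy on its energy level. Nothing in (2) enforces this. The entropy production is a sum of only $r$ squares, so for small $r$ it typically vanishes on a large set, while the reversible part may be chaotic. This raises a basic question: *how large must the rank be for an NMS model to relax to equilibrium?*

One might expect the answer to grow with $n$. The following count suggests otherwise. The reversible field $L\nabla E$ is tangent to the joint level sets of $E$ and $S$, so its zeros typically form a surface. Each column of $B$ gives one more equation that a rest point must satisfy, and three equations on a surface typically have no solution. Turning this count into a theorem requires excluding orbits that move without producing entropy, as well as undamped modes at equilibria, using only the finitely many weights of a fixed network.

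**Contributions.** The following are established for tanh networks of width at least $n$. **(1)** For almost every model of rank $r\geq3$, the entropy gained over a time window controls the departure from equilibrium, as it would under full-rank dissipation (Theorem 3.3). **(2)** Rank two gives relaxation of almost every confined trajectory, and rank three gives relaxation of all of them (Theorem 3.5). **(3)** Both thresholds are sharp, and the worst-case tail of the waiting time is determined at every rank (Theorem 3.6). **(4)** From rank two on, the state error is typically bounded uniformly in time (Theorem 3.7).

## 2 Previous and Related Work

**Learned metriplectic systems.** The architectures of Lee et al. (2021), Zhang et al. (2022) and Gruber et al. (2025) enforce (1) exactly, and Sulskis and Ravi (2026) do so in function space. The error estimate of Gruber et al. grows exponentially with the time horizon. For a class of port-Hamiltonian networks, Heilig et al. (2026) prove that almost every trajectory converges to an energy minimum, using damping that is positive definite in the momenta.

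**Metriplectic relaxation.** The closest work is that of Bressan et al. (2025). Focusing on flows generated by the metric bracket, they give sufficient conditions of Lyapunov and Polyak–Łojasiewicz type for convergence to a constrained entropy extremum. They also exhibit brackets whose null space prevents complete relaxation. Here the null space of $M$ may have dimension $n-3$, and no hypothesis on it has to be checked. Degenerate gradient flows of generic polynomials, without a reversible part, were studied by Dinh et al. (2009).

**Hypocoercivity and generic observability.** That reversible motion can spread a degenerate dissipation is the principle behind the condition of Shizuta and Kawashima (1985) and the theory of Villani (2009). Bedrossian et al. (2024) use it for generic quadratic nonlinearities with partial damping. Lemma A.3 below is a finite-width relative of the generic observability theorem of Aeyels (1981), and its proof adapts the analytic dimension count of Sontag (2002). The proofs also borrow the eigenvector test of Hautus (1969), the convergence argument of Absil et al. (2005), and the constraint stabilization of Baumgarte (1972).

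## 3 Formulation and Analysis

This section states the results. All of them are proven in Appendix A.

### 3.1 Networks and equilibria

Let $n\geq3$ and $1\le r\le n$. Each of $E,S,A,B,K$ is given by its own multilayer perceptron, whose outputs are the free entries of that object. Each network has tanh activations, an affine output layer, and one or more hidden layers of a common width that is at least $n$. Depth and width may differ among the five networks. The widths reported by Gruber et al. for their gas container, pendulum and oscillator experiments meet this requirement. "Weights" include biases, and "almost every" refers to Lebesgue measure.

The field $f$ is real-analytic on $\Omega=\{x:\nabla E\neq0,\ \nabla S\neq0\}$. Write

$$w=P_E^\perp\nabla S,\qquad u=L\nabla E,\qquad h=K^\top B^\top w,$$

so that $f=u+P_E^\perp BKh$ and $\dot S=|h|^2$. The vector $w$ is the gradient of $S$ along the energy level.

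**Definition 3.1.** The *thermodynamic equilibria* are the points of $Z=\{x\in\Omega:w(x)=0\}$. A *false equilibrium* is a point of $\Omega\setminus Z$ at which $f=0$. A trajectory is *confined* if it stays in a compact subset of $\Omega$ for all $t\geq0$.

The term "false equilibrium" is borrowed from Duhem. Every point of $Z$ is a rest point, since $\nabla E$ and $\nabla S$ are parallel there. Every trajectory on a compact energy level contained in $\Omega$ is confined. A property holds for *almost every confined trajectory* if the initial states of the exceptions form a null set.

**Definition 3.2.** A set $X$ satisfies $\dim X\leq d$ if it is covered by countably many smooth images of manifolds of dimension at most $d$. Thus $X$ is countable if $d=0$ and empty if $d<0$.

### 3.2 Entropy production and relaxation

The central estimate bounds the entropy gained over a time window from below.

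**Theorem 3.3.** *For almost every choice of weights there is a relatively closed set $\mathcal B\subset\Omega$ of rest points, containing all false equilibria, such that $\dim\mathcal B\leq2-r$ and the following holds. For each compact $Q\subset\Omega\setminus\mathcal B$ and each $\tau>0$, there is $c>0$ such that every solution $x:[0,\tau]\to\Omega$ starting in $Q$ satisfies*

$$S(x(\tau))-S(x(0))\geq c\,|w(x(0))|^2. \tag{3}$$

*In particular, $\mathcal B$ is countable if $r=2$ and empty if $r\geq3$.*

**Remark 3.4.** The window is essential. Suppose $r<n-1$, and consider a nondegenerate critical point of $S$ on an energy level. The derivative of $h$ has a kernel tangent to the level. At distance $\delta$ along the level in that direction, $\dot S=O(\delta^4)$ while $|w|^2\asymp\delta^2$. Hence no instantaneous inequality $\dot S\geq c|w|^2$ can hold.

The long-time behavior can now be described.

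**Theorem 3.5.** *For almost every choice of weights:*

1. *For any $r\geq1$, every confined trajectory satisfies $\dot x(t)\to0$, and almost every confined trajectory converges.*
2. *If $r\geq2$, every confined trajectory converges. Almost every confined trajectory converges exponentially to a nondegenerate local maximum of $S$ on its energy level.*
3. *If $r\geq3$, every confined trajectory converges to a thermodynamic equilibrium.*

Particular trained weights could lie in the exceptional set. Any random perturbation with a density, however small, moves them out of it with probability one.

### 3.3 Sharpness of the thresholds

For a compact set $Q\subset\Omega\setminus Z$, let $t_Q(x_0)\in[0,\infty]$ be the total time that the forward trajectory of $x_0$ spends in $Q$. Its tail is measured by

$$V_Q(t)=\operatorname{vol}\{x_0\in Q:t_Q(x_0)>t\}.$$

**Theorem 3.6.** *(a) For almost every choice of weights and every compact $Q\subset\Omega\setminus Z$, the function $t_Q$ is bounded if $r\geq3$, and $V_Q(t)=O(1/t)$ if $r=2$.*

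*(b) Let $r\in\{1,2\}$. Fix any weights for $E,S$ and any closed ball $Q\subset\Omega\setminus Z$. There are weights for $A,B,K$ such that the following holds, and persists under all small changes of the weights of the five networks.*

- *If $r=1$, a nonempty open set of initial states have trajectories that stay in $Q$ and converge to false equilibria in its interior. The distance to the limit is $\asymp1/t$.*
- *If $r=2$, some trajectories behave in this way, and $V_Q(t)\geq c/t$ for some $c>0$ and all $t\geq1$. In particular, $\int_Qt_Q\,dx=\infty$.*

Thus no choice of energy and entropy, however convex, rules out a trap at a given nonequilibrium state. Table 1 summarizes the three regimes.

| Rank | False equilibria | Worst-case $V_Q(t)$ | Confined trajectories that relax |
|---|---|---|---|
| $r=1$ | at most curves | bounded below | an open set can fail |
| $r=2$ | at most isolated points | $\asymp1/t$ | almost all |
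| $r\geq3$ | none | eventually zero | all |

*Table 1: Behavior for almost every choice of weights, in any dimension $n\geq3$.*

### 3.4 Error over unbounded times

Relaxation prevents errors from accumulating, provided that the approximating model also conserves an energy.

**Theorem 3.7.** *Let $r\geq2$. For almost every choice of weights and almost every confined trajectory $x$, the following holds. Given a compact neighborhood $Q\subset\Omega$ of the closure of the trajectory, there are $C,\varepsilon_0>0$ with this property. Suppose a locally Lipschitz field $\tilde f$ conserves a function $\tilde E$, and that $|f-\tilde f|\leq\varepsilon$ and $|E-\tilde E|\leq\varepsilon$ on $Q$ for some $\varepsilon\le\varepsilon_0$. Then the trajectory $\tilde x$ of $\tilde f$ with $\tilde x(0)=x(0)$ satisfies*

$$\sup_{t\geq0}|x(t)-\tilde x(t)|\leq C\varepsilon .$$

**Remark 3.8.** The proof applies to any smooth system (1), neural or not, along a trajectory converging to a hyperbolic sink of a regular energy level. The conclusion fails on the open sets of Theorem 3.6(b) with $r=1$. Indeed, replacing $M$ by $M+\varepsilon ww^\top$ gives $\dot S\geq\varepsilon|w|^4$, which expels the trapped trajectories from the ball for every $\varepsilon>0$.

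### 3.5 Prescribed reversible dynamics

The thresholds are independent of $n$ because $L$ is learned. If $L$ is fixed in advance, the same count gives a different answer.

**Proposition 3.9.** *Fix analytic $E,S,L$ on $\Omega$ with $L^\top=-L$ and $L\nabla S=0$. Suppose that $N=\{u=0\}\setminus Z$ is a nonempty submanifold of dimension $d$. If $r>d$, then for almost all weights of $B,K$ there are no false equilibria and every $t_Q$ is bounded. If $r\leq d$, false equilibria occur for a nonempty open set of these weights.*

For example, let $L$ be a Poisson matrix of constant corank $d$, and let the critical points of $E$ on its symplectic leaves be nondegenerate. Then $N$ is empty or has dimension $d$, by the implicit function theorem. In the latter case the required rank is one more than the number of independent local Casimirs.

## 4 Examples

### 4.1 A model trap

Take $x=(e,s,y)\in\mathbb R^3$ with $E=e$ and $S=s$, and let $L$ correspond to the Poisson bivector $y\,\partial_e\wedge\partial_y$. Let $K=I$, and give $B$ either the single column $s\,\partial_s$ or the two columns $s\,\partial_s$ and $e\,\partial_s$. Then

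$$\dot e=0,\qquad\dot y=-y,\qquad\dot s=\begin{cases}s^2,&r=1,\\ s^2+e^2,&r=2.\end{cases}$$

At rank one, every state with $s<0$ is arrested at $s=0$. At rank two this happens only when $e=0$, and nearby levels need a time of order $1/|e|$ to pass. In a general differential equation, the rest point of $\dot s=s^2$ can be removed by a small perturbation. At rank one it survives, because $\dot s$ remains the square of a function with a simple zero.

### 4.2 Thermoelastic double pendulum

The energy in this benchmark of Gruber et al. depends on the positions only through $|q_1|$ and $|q_2-q_1|$, and the angular momentum $q_1\times p_1+q_2\times p_2$ is conserved. A bounded solution with nonzero angular momentum therefore has speed bounded below. By Theorem 3.5(1), almost every NMS model, of any rank, brings all its confined trajectories to rest. Persistent rotation must be built into the architecture if it is to be reproduced for all time.

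## 5 Conclusion

For almost every neural metriplectic system, two dissipation channels drive almost every confined trajectory to a local entropy maximum, and three drive every confined trajectory to thermodynamic equilibrium. Neither number can be lowered. The main limitation is that the constants depend on the weights and are not estimated, so a particular model may relax very slowly. The results also do not say how often training at rank one or two produces a trap.

## A Proof of Theoretical Results

The proofs use Sard's theorem, the stable manifold theorem, and the gradient inequality of Łojasiewicz (1965). The last states that if $g$ is real-analytic near a critical point $x_*$, then $|g-g(x_*)|^\vartheta\leq C|\nabla g|$ near $x_*$ for some $\vartheta\in[1/2,1)$.

Write $\phi_t$ for the flow of $f$ and $b^1,\dots,b^r$ for the columns of $B$. Discard the null set of weights for which some hidden weight matrix is not injective. For the remaining weights, the map from the input to any hidden layer is an immersion. This gives the following fact.

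> **(J)** At any given point, the value and Jacobian of a network together form a surjective linear function of its output weights.

### A.1 Counting conditions

Let $X_\theta$ be a family of subsets of a Euclidean space, indexed by a list $\theta$ of $p$ weights. Say that it has *generic dimension at most $d$* if

$$\dim\{(\theta,y):y\in X_\theta\}\leq p+d .$$

This property is preserved by countable unions, by maps smooth in $(\theta,y)$, and by appending weights on which the family does not depend.

**Lemma A.1.** *Suppose $X_\theta$ has generic dimension at most $d$.*

*(a) For almost every $\theta$, $\dim X_\theta\leq d$.*

*(b) Let $\eta$ be a further list of weights, and let $\Phi(\theta,y,\eta)$ be smooth on an open set. Then the family $\{y\in X_\theta:\Phi=0,\ \operatorname{rank}\partial_\eta\Phi\geq k\}$, indexed by $(\theta,\eta)$, has generic dimension at most $d-k$.*

*Proof.* Let $\mathcal M$ be one of the covering manifolds. For (a), almost every $\theta$ is a regular value of the induced map $\mathcal M\to\mathbb R^p$. Its fiber is then empty or a manifold of dimension at most $d$.

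For (b), pull $\Phi$ back to the product of $\mathcal M$ with the space of $\eta$, and select $k$ of its components. On the open set where their $\eta$-derivative is onto, their zero set is a submanifold of codimension $k$. The finitely many selections cover the set in question. ∎

In the situation of (b), we say that $\Phi=0$ *imposes $k$ conditions on $\eta$*.

**Lemma A.2.** *Consider a family of pairs $(x,v)\in\mathbb R^n\times(\mathbb R^n\setminus\{0\})$ that does not depend on the weights of $B,K$ and has generic dimension at most $d$. The pairs satisfying $K(x)^\top B(x)^\top v=0$ have generic dimension at most $d-r$.*

*Proof.* Put $z=B^\top v$. Split into cases according to the largest index $k$ with $z_k\neq0$, taking $k=0$ if $z=0$. Since $v\neq0$, the equations $z_{k+1}=\dots=z_r=0$ impose $r-k$ conditions on the weights of $B$. The first $k$ components of $K^\top z$ have derivative $z_kI$ with respect to the output biases of $K_{k1},\dots,K_{kk}$. Their vanishing therefore imposes $k$ conditions on the weights of $K$. ∎

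### A.2 Orbits that produce no entropy

**Lemma A.3.** *Fix an analytic vector field $u$ and an analytic $\mathbb R^q$-valued map $v$ on an open subset of $\mathbb R^n$. Let $g:\mathbb R^n\to\mathbb R^q$ be a network as in Section 3.1. For almost all weights of $g$, there is no point $x$ with $u(x)\neq0$ and $v(x)\neq0$ such that $g\cdot v$ vanishes identically along the $u$-orbit $\gamma_x(t)$ of $x$ near $t=0$.*

*Proof.* The exceptional weights form the projection of the set defined by $u(x)\neq0$, $v(x)\neq0$, and $(u\cdot\nabla)^l(g\cdot v)(x)=0$ for all $l\geq0$. That set is locally closed, so its projection is $\sigma$-compact and Fubini's theorem applies. We may therefore fix all layers before the last hidden one and write

$$g(x)=c_0+\sum_{j=1}^mc_j\tanh(a_j\cdot\psi(x)+\alpha_j),\qquad m\geq n,$$

where $\psi$ is an analytic immersion. For $\eta=(a,\alpha)$, let $\varphi_\eta$ be the germ at $t=0$ of $\tanh(a\cdot\psi(\gamma_x(t))+\alpha)$. Its Taylor coefficients are analytic in $(x,\eta)$. Put $\eta_j=(a_j,\alpha_j)$, $\varphi_j=\varphi_{\eta_j}$ and $\varphi_0=1$.

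If $u(x)\neq0$, the germs $\varphi_\eta$ span an infinite-dimensional space. To see this, choose $a$ so that $\varphi=\varphi_{(a,0)}$ is nonconstant. Then $\varphi_{(a,\alpha)}=(\varphi+\kappa)/(1+\kappa\varphi)$ with $\kappa=\tanh\alpha$. For $0<\kappa<1$ these rational functions of $\varphi$ have distinct poles, so they are linearly independent on every interval.

Call an index $j\geq1$ *redundant* at $x$ if $\varphi_j\in\operatorname{span}(\varphi_0,\dots,\varphi_{j-1})$. We claim that redundancy imposes one condition on $\eta_j$. Choose a basis of this span from among the earlier germs, and choose $\eta'$ with $\varphi_{\eta'}$ outside the span. Form the matrix of Taylor coefficients of the basis together with $\varphi_\eta$. Some maximal minor $\Delta$ of this matrix is nonzero at $\eta=\eta'$, and it vanishes at $\eta=\eta_j$. Since $\Delta$ is analytic in $\eta$, some derivative $\partial_\eta^\nu\Delta$ vanishes at $\eta_j$ and has nonzero $\eta$-gradient there. Only countably many functions $\partial_\eta^\nu\Delta$ arise, and each depends only on $(x,\eta_1,\dots,\eta_{j-1},\eta)$. This proves the claim.

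Apply Lemma A.1(b) to $\eta_1,\dots,\eta_m$ in turn. The points whose set of redundant indices is a given set $J$ have generic dimension at most $n-|J|$. At such a point, $\varphi_0,\dots,\varphi_m$ span a space of dimension $m+1-|J|$. Since $v(x)\neq0$, the linear map from $(c_0,\dots,c_m)$ to the germ of $(g\cdot v)\circ\gamma_x$ has at least this rank. The same is true of a sufficiently long finite list of its Taylor coefficients. Vanishing of the germ thus imposes $m+1-|J|$ further conditions. The resulting generic dimension is at most $n-m-1<0$, and Lemma A.1(a) finishes the proof. ∎

**Corollary A.4.** *For almost every choice of weights, $S(\phi_\tau x)>S(x)$ whenever $f(x)\neq0$, $\tau>0$, and $\phi_\tau x$ is defined. The same holds for fixed analytic $E,S,L$ and almost all weights of $B,K$.*

*Proof.* If $S(\phi_\tau x)=S(x)$, then $h=0$ along this piece of trajectory, which is therefore a $u$-orbit. Moreover, $u(x)=f(x)\neq0$, and hence $w(x)\neq0$. The last component of $h$ is $K_{rr}\,(b^r\cdot w)$. By analyticity, one of the two factors vanishes identically along the orbit. Lemma A.3 excludes both possibilities, with $(g,v)=(K_{rr},1)$ and $(g,v)=(b^r,w)$. The exceptional sets remain $\sigma$-compact when the weights of $E,S,A$ also vary, so Fubini's theorem gives the joint statement. ∎

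### A.3 The entropy inequality

Write $\nabla S=w+\beta\nabla E$ with $\beta=\nabla E\cdot\nabla S/|\nabla E|^2$. Near $Z$ we have $\beta\neq0$, and $L\nabla S=0$ gives

$$f=Gw,\qquad G=M-\beta^{-1}L . \tag{4}$$

At $x\in Z$, put $T=(\nabla E)^\perp$. Differentiating $w=P_E^\perp w$ at $x$ gives

$$W:=Dw(x)=P_E^\perp(\nabla^2S-\beta\nabla^2E).$$

The restriction $H=W|_T$ is symmetric and is the Hessian of $S$ on the energy level. Call $x\in Z$ *undamped* if $WL$ has an eigenvector $v$ in the complexification $T_{\mathbb C}$ with $K^\top B^\top v=0$. Let $\mathcal B$ consist of the false equilibria and the undamped points.

**Lemma A.5.** *For almost every choice of weights, $W$ maps $\mathbb R^n$ onto $T$ at every point of $Z$, and $\dim\mathcal B\leq2-r$.*

*Proof.* By (J), the map $(\theta,x,\beta)\mapsto\nabla S-\beta\nabla E$ is a submersion, where $\theta$ lists the $p$ weights of $E,S$ and $\beta$ is a free scalar. Its zero set is a manifold of dimension $p+1$. At a regular value of the projection of this manifold to $\theta$, the matrix $[\nabla^2S-\beta\nabla^2E,\ -\nabla E]$ is onto at every zero. Applying $P_E^\perp$ proves the first assertion. From now on, restrict to the open part of this manifold where $x\in\Omega$ and $W$ is onto $T$. There $T$ and $\ker W$ are vector bundles of ranks $n-1$ and $1$.

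*False equilibria.* These satisfy $u=0$, $h=0$ and $w\neq0$. Where $w\neq0$, the vector $P_S^\perp\nabla E$ is nonzero. Varying the output bias of $A$ therefore moves $u=P_S^\perp AP_S^\perp\nabla E$ through all of $\{\nabla E,\nabla S\}^\perp$. Hence $u=0$ imposes $n-2$ conditions and leaves generic dimension at most $2$. Lemma A.2 with $v=w$ gives the bound $2-r$.

*Undamped points.* Let $WLv=\lambda v$ with $v\neq0$, and put $q=Lv$. On $Z$, varying the output bias of $A$ moves $L$ through all skew-symmetric maps of $T$. There are three cases.

- **$\lambda=0$.** Take $v$ real with $|v|=1$. Then $q\in\ker W$, and the triples $(x,v,q)$ have generic dimension at most $1+(n-2)+1=n$. The equation $Lv=q$ imposes $n-2$ conditions on the weights of $A$.

- **$\lambda$ real and nonzero.** Take $v$ real and scale so that $|q|=1$. The triples $(x,q,\lambda)$ have generic dimension at most $n$, and they determine $v=Wq/\lambda\neq0$. Again $Lv=q$ imposes $n-2$ conditions.

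- **$\lambda$ nonreal.** Scale so that some coordinate $q_i$ equals $1$. We have $Hq=\lambda v\neq0$ and $q^\top Hq=\lambda(Lv)^\top v=0$. The functions $q_i$ and $q^\top Hq$ have independent differentials on $T_{\mathbb C}$, since both differentials are nonzero and only the second annihilates $q$. The triples $(x,q,\lambda)$ therefore have generic dimension at most $1+2(n-3)+2=2n-3$. They determine $v$, whose real and imaginary parts are independent. The equation $Lv=q$ prescribes $L$ on a plane, which imposes $\binom{n-1}2-\binom{n-3}2=2n-5$ conditions.

In each case the pairs $(x,\operatorname{Re}v)$ have generic dimension at most $2$, and $\operatorname{Re}v\neq0$. At an undamped point, $K^\top B^\top\operatorname{Re}v=0$. Lemmas A.2 and A.1(a) complete the proof. ∎

*Proof of Theorem 3.3.* Take weights satisfying Corollary A.4 and Lemma A.5. Since $S$ is nondecreasing and $Q$ is compact, it suffices to prove (3) near each $x\notin\mathcal B$ for all small $\tau$. If $x\notin Z$, then $f(x)\neq0$, and the claim follows from Corollary A.4 and continuity.

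Let $x\in Z\setminus\mathcal B$. By (4), $\dot w=(Dw)Gw$ along nearby trajectories. Thus $w(\phi_ty)=\Psi(t,y)w(y)$ for a fundamental matrix $\Psi$ that is continuous in $(t,y)$, with $\Psi(t,x)=\exp(tWG)$. Since $\dot S=w^\top Mw$,

$$S(\phi_\tau y)-S(y)=w(y)^\top\Gamma(y)w(y),\qquad\Gamma(y)=\int_0^\tau\Psi^\top M(\phi_ty)\Psi\,dt .$$

Suppose $\Gamma(x)$ is not positive definite on $T$. Then, by analyticity in $t$, the subspace

$$\{\xi\in T:M\exp(tWG)\xi=0\text{ for all }t\}$$

is nonzero. It is invariant under $WG$ and annihilated by $M$, so $WG=-\beta^{-1}WL$ on it. Its complexification contains an eigenvector $v$ of $WL$ with $Mv=0$, which means that $K^\top B^\top v=0$. This contradicts $x\notin\mathcal B$. By continuity, $\Gamma(y)$ is uniformly positive definite on $\nabla E(y)^\perp$ for $y$ near $x$. This space contains $w(y)$, so (3) follows.

Finally, the undamped points form a closed subset of $Z$, as one sees by taking limits of unit eigenvectors. The local inequality shows that false equilibria cannot accumulate at a point of $\Omega\setminus\mathcal B$. Hence $\mathcal B$ is relatively closed. ∎

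### A.4 Convergence and error

*Proof of Theorem 3.5.* The limit set $\omega$ of a confined trajectory is nonempty, compact, connected and invariant, and $E,S$ are constant on it. Corollary A.4 gives $f=0$ on $\omega$, so $\dot x\to0$.

*Step 1: a limit point outside $\mathcal B$.* Suppose $x_*\in\omega\setminus\mathcal B$, so that $x_*\in Z$. Let $\Sigma$ be its energy level in $\Omega$, which is an analytic manifold. For $y\in\Sigma$ within some distance $\rho$ of $x_*$,

$$S(\phi_1y)-S(y)\geq c|w(y)|^2,\quad\int_0^1|f(\phi_ty)|\,dt\leq C|w(y)|,\quad|S(y)-S(x_*)|^\vartheta\leq C|w(y)| .$$

These follow from (3), the identity $f(\phi_ty)=G(\phi_ty)\Psi(t,y) w(y)$, and the Łojasiewicz inequality on $\Sigma$, respectively.

Put $x_k=x(t_0+k)$ and $d_k=S(x_*)-S(x_k)\geq0$. If $|x_k-x_*|<\rho$ and $w(x_k)\neq0$, then $d_k>0$, and concavity gives

$$d_k^{1-\vartheta}-d_{k+1}^{1-\vartheta}\geq(1-\vartheta)d_k^{-\vartheta}(d_k-d_{k+1})\geq(1-\vartheta)\frac cC|w(x_k)| .$$

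The arc from $x_k$ to $x_{k+1}$ therefore has length at most $C'(d_k^{1-\vartheta}-d_{k+1}^{1-\vartheta})$. This bound is trivial if $w(x_k)=0$. Choose $t_0$ with $|x_0-x_*|+C'd_0^{1-\vartheta}<\rho$. By induction, every $x_k$ is within $\rho$ of $x_*$. The trajectory has finite length and converges to $x_*$.

*Step 2: no such limit point.* Suppose $\omega\subset\mathcal B$. This is impossible for $r\geq3$, which proves (3) of the theorem. For $r=2$, the set $\omega$ is countable and connected, so it is a point. For $r=1$, apply Sard's theorem to $E$ along the curves covering $\mathcal B$. Almost every energy level meets $\mathcal B$ in a countable set, and on those levels $\omega$ is again a point. Since $E$ is a submersion on $\Omega$, a null set of energies has a null preimage. This proves part (1) and the first sentence of part (2).

*Step 3: the typical limit for $r\geq2$.* By Lemma A.5, $Z$ is a curve with tangent line $\ker W$. Thus $H$ is singular exactly at the critical points of $E|_Z$. Almost every level $\Sigma$ misses both these points and the countable set $\mathcal B$. The rest points on such a level are nondegenerate critical points of $S|_\Sigma$, and there are countably many of them.

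At one of these points, let $R=D\phi_1|_T$. Expanding inequality (3) to second order on $\Sigma$ shows that

$$R^\top HR-H\quad\text{is positive definite.}$$

If $R\xi=\mu\xi$ with $\xi\neq0$, then $(|\mu|^2-1)\,\bar\xi^\top H\xi>0$. Hence the rest point is hyperbolic in $\Sigma$, and it is a sink if $H$ is negative definite. Conversely, at a sink the sequence $(R^k\xi)^\top HR^k\xi$ increases strictly to zero for every real $\xi\neq0$, so $H$ is negative definite.

Convergence to a hyperbolic sink is exponential. The stable set of any other hyperbolic rest point is an immersed submanifold of positive codimension in $\Sigma$. The initial states converging to points of $Z$ where $H$ is not negative definite thus form a Borel set that meets almost every level in a null set. This set is null by Fubini's theorem. ∎

*Proof of Theorem 3.7.* By Step 3, we may assume that $x$ converges to a hyperbolic sink $x_*$ of the level $\{E=e\}$. Define

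$$g=f-(E-e)\nabla E,$$

so that $\dot x=g(x)$. Differentiating $\nabla E\cdot f=0$ gives $\nabla E^\top Df=0$ at $x_*$. Hence $Dg(x_*)$ preserves $T$, agrees with $Df(x_*)$ there, and acts on $\mathbb R^n/T$ as $-|\nabla E|^2$. All its eigenvalues have negative real part. Consequently there are an inner product, a constant $a>0$, and a ball $\{\|y-x_*\|\leq2\rho\}\subset Q$ on which $\langle Dg(y)\xi,\xi\rangle\leq-a\|\xi\|^2$.

While $\tilde x$ remains in $Q$, conservation of $\tilde E$ gives $|E(\tilde x)-e|\leq2\varepsilon$. Therefore $\|\dot{\tilde x}-g(\tilde x)\|\leq C_1\varepsilon$. Choose $t_1$ with $\|x(t)-x_*\|\leq\rho$ for $t\geq t_1$. For small $\varepsilon$, Grönwall's inequality gives $\|x-\tilde x\|\leq C_2\varepsilon$ on $[0,t_1]$. After $t_1$, whenever $0<\|x-\tilde x\|<\rho$,

$$\frac d{dt}\|x-\tilde x\|\leq-a\|x-\tilde x\|+C_1\varepsilon .$$

Thus $\|x-\tilde x\|\leq\max(C_2,C_1/a)\,\varepsilon$ for all time, provided that this number is less than $\rho$. ∎

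### A.5 Waiting times

The upper bound at rank two requires one more count.

**Lemma A.6.** *Let $r=2$. For almost every choice of weights, each false equilibrium $x$ has a neighborhood on which $S(\phi_1y)-S(y)\geq c|y-x|^2$ for some $c>0$.*

*Proof.* With derivatives evaluated at $x$,

$$S(\phi_1y)-S(y)=\int_0^1|Dh\,\exp(tDf)(y-x)|^2\,dt+O(|y-x|^3).$$

If this quadratic form is degenerate, the invariant subspace argument used for Theorem 3.3 gives a complex eigenvector $v$ of $Df$ with $Dh\,v=0$. Since $Df=Du+P_E^\perp BK\,Dh$ at $x$, it follows that $Du\,v=\lambda v$. The field $u$ takes values in $\Pi=\{\nabla E,\nabla S\}^\perp$ and vanishes at $x$, so $Du$ maps into $\Pi$. Thus either $\lambda=0$ or $v\in\Pi_{\mathbb C}$.

By (J), varying the value of $A$ gives rank $n-2$ in $u$. Varying its Jacobian leaves $u$ fixed and gives rank $n-2$ in the derivative of $u$ along each independent real direction. Take $v$ to be a real unit vector when $\lambda$ is real, and normalize one coordinate to $1$ otherwise. The equations $u=0$ and $Du\,v=\lambda v$ give the following counts.

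| Case | Dimension of $(x,v,\lambda)$ | Conditions on $A$ | Remainder |
|---|---|---|---|
| $\lambda=0$ | $n+(n-1)$ | $2(n-2)$ | $3$ |
| $\lambda$ real, nonzero | $n+(n-3)+1$ | $2(n-2)$ | $2$ |
| $\lambda$ nonreal | $n+2(n-3)+2$ | $3(n-2)$ | $2$ |

Let a prime denote differentiation at $x$ along $\operatorname{Re}v\neq0$. It remains to show that $h=h'=0$ imposes four conditions. With $z=B^\top w$,

$$h_1=K_{11}z_1+K_{21}z_2,\qquad h_2=K_{22}z_2 .$$

By (J) and $w\neq0$, the entries of $(z,z')$ vary independently with the weights of $B$. The free entries of $(K,K')$ vary independently with the weights of $K$.

If $z_2\neq0$, the four equations have an invertible derivative in $(K_{21},K_{22},K_{21}',K_{22}')$. If $z_2=0$, then $h_2'=0$ forces $z_2'=0$ or $K_{22}=0$, which makes two conditions so far. Two more arise as follows.

- If $z_1\neq0$, the equations $h_1=h_1'=0$ determine $K_{11}$ and $K_{11}'$.
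- If $z_1=0$ and $z_1'\neq0$, then $z_1=0$ is one condition, and $h_1'=0$ determines $K_{11}$.
- Otherwise the two conditions are $z_1=z_1'=0$.

The generic dimension is at most $3-4<0$, and Lemma A.1(a) applies. ∎

*Proof of Theorem 3.6(a).* Suppose that every solution on $[0,1]$ starting in a Borel set $X$ gains entropy at least $\delta>0$. Then the time $t_X$ spent in $X$ satisfies

$$t_X\leq1+\delta^{-1}\Big(\sup_XS-\inf_XS\Big). \tag{5}$$

Indeed, if $t_X>k$ for an integer $k$, there are $k+1$ distinct visiting times that differ by integers. The entropy increases by at least $k\delta$ between the first and the last. For $r\geq3$, inequalities (3) and (5) prove the claim.

Let $r=2$. By Lemma A.6 the false equilibria are isolated, so $Q$ contains finitely many, say $x_1,\dots,x_k$. Choose small open neighborhoods $U_i$ of them. The time spent in $Q\setminus\bigcup_iU_i$ is bounded, by (3) and (5). On $U_i$, put $e=E-E(x_i)$ and $s=S-S(x_i)$, and assume that $|e|,|s|\leq1$. By Lemma A.6, the entropy gain in unit time is at least $c(e^2+s^2)$.

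For a trajectory with $e\neq0$, apply (5) to the parts of its level in $U_i$ where $|s|\leq|e|$ and where $2^j|e|\leq|s|\leq2^{j+1}|e|$, for $j\ge0$. The times spent there are at most $C/|e|$ and $C2^{-j}/|e|$, respectively. Summing gives

$$t_Q(x_0)\leq C+C\sum_i|E(x_0)-E(x_i)|^{-1}.$$

Since $\nabla E\neq0$ on $Q$, the set $Q\cap\{|E-E(x_i)|\leq\delta\}$ has volume $O(\delta)$. Hence $V_Q(t)=O(1/t)$. ∎

*Proof of Theorem 3.6(b).* Let $x_*$ be the center of $Q$, and put $w_*=w(x_*)$ and $a=(P_S^\perp\nabla E)(x_*)$. Both vectors are nonzero. Let the rows of $Y$ be an orthonormal basis of $\{\nabla E(x_*),\nabla S(x_*)\}^\perp$. Then

$$e=E-E(x_*),\qquad s=S-S(x_*),\qquad y=Y(x-x_*)$$

are local coordinates. By (J), choose weights so that $K(x_*)=I$ and, up to $O(|x-x_*|^2)$,

$$A=\frac{a\,y^\top Y-Y^\top y\,a^\top}{|a|^2},\qquad b^1=\frac{s\,w_*}{|w_*|^2},\qquad b^2=\frac{e\,w_*}{|w_*|^2}\quad(\text{if }r=2).$$

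Then $(h,Yu)$ vanishes at the origin. Its derivative there is the linear map $\Lambda$ sending $(e,s,y)$ to $(s,-y)$ if $r=1$, and to $(s,e,-y)$ if $r=2$.

*Persistence.* All these objects, including the chart, depend smoothly on the weights. There is therefore $0<\rho<1/4$ such that, for all nearby weights, $Q\subset\Omega\setminus Z$ and the closed coordinate ball of radius $3\rho$ lies in the interior of $Q$. We may also arrange that on this ball

$$|D(h,Yu)-\Lambda|\leq\tfrac1{10},\qquad|YP_E^\perp BK|\leq\tfrac1{10}.$$

The equations of motion are

$$\dot e=0,\qquad\dot s=|h|^2,\qquad\dot y=Yu+YP_E^\perp BKh .$$

After shrinking the neighborhood of weights, the implicit function theorem provides zeros of $(h,Yu)$ within distance $\rho$ of the origin. These are false equilibria. For $r=2$ there is one such zero. For $r=1$ there is one on each energy level in an open interval, depending continuously on the level. Translate the coordinates so that the zero is the origin. For $r=1$, use the zero on the level of the trajectory under consideration, so that $e=0$.

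*An invariant cone.* Put $\sigma=(e^2+s^2)^{1/2}$. Where $|y|\leq\sigma\leq\rho$, the mean value inequality gives $|(h,Yu)-\Lambda(e,s,y)|\leq\sigma/5$. Hence $\frac45\sigma\leq|h|\leq\frac65\sigma$, and

$$\tfrac12\sigma^2\leq\dot s\leq2\sigma^2 . \tag{6}$$

Where in addition $|y|=\sigma>0$,

$$\frac d{dt}|y|\leq-\sigma+\tfrac15\sigma+\tfrac3{25}\sigma<-\tfrac12\sigma<-2\sigma^2\leq\dot\sigma .$$

Also, $\sigma$ is nonincreasing while $s<0$. A trajectory starting with $s<0$ and $|y|<\sigma<\rho$ therefore retains $|y|<\sigma<\rho$ for as long as $s<0$.

*Arrest and delay.* If $e=0$, integrating (6) gives

$$\big(|s(0)|^{-1}+2t\big)^{-1}\leq|s(t)|\leq\big(|s(0)|^{-1}+t/2\big)^{-1}.$$

The trajectory stays in the cone and converges to the false equilibrium at distance $\asymp1/t$. For $r=1$, these initial states form an open set as the level varies.

Now let $r=2$, and start in the box $0<|e|<\rho/4$, $-\rho/2<s<-\rho/4$, $|y|<\rho/4$. By (6), the trajectory crosses $-|e|\leq s\leq0$ inside $Q$, with $\dot s\leq4e^2$ during the crossing. Thus $t_Q\geq1/(4|e|)$. For $t\geq1$, the part of the box with $|e|<1/(4t)$ has volume at least $c/t$. Finally, $\int_Qt_Q\,dx=\int_0^\infty V_Q(t)\,dt=\infty$. ∎

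*Proof of Proposition 3.9.* The false equilibria are the zeros of $h|_N$. If $r>d$, Lemma A.2 applied to $\{(x,w(x)):x\in N\}$ shows that there are none for almost all weights. Corollary A.4 and compactness then give a uniform entropy gain on $Q$, and (5) bounds $t_Q$.

If $r\leq d$, pick $x_*\in N$ and affine functions $\ell_1,\dots,\ell_r$ that vanish at $x_*$ and have independent differentials on $T_{x_*}N$. By (J), arrange that $K(x_*)=I$ and that $b^i=\ell_i\,w(x_*)/|w(x_*)|^2$ to first order. Then $h|_N$ vanishes at $x_*$ and is a submersion there. It therefore has a zero for all nearby weights. ∎
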